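\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Past inputs and outputs as a non-minimal controller state for nonlinear MIMO systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven output-feedback designs commonly feed back a window of past inputs and outputs. For nonlinear systems, this has been justified by assuming uniform observability, which makes the window a non-minimal state of the plant. In this note, we determine what such feedback can achieve without that assumption. We consider $C^1$ discrete-time plants with $n$ states, $m$ inputs, $p$ outputs and $r$ bounded disturbances, on compact sets of initial states and with the controller starting at rest. We show that continuous window feedback can replace every continuous dynamic controller that robustly keeps the loop bounded, for all such plants, if and only if $\min\{p,r\}<m$. Without disturbances, every $C^1$ controller that achieves convergence and local exponential stability, whatever its order, can be replaced by a polynomial feedback of the last $L$ samples as soon as $mL\geq 2n+1$. This bound is sharp for all $n,m,p$. The proofs make the window a state of the controller, by storing its memory in small perturbations of the input. The results concern the existence of controllers and do not provide a synthesis from data.
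\end{abstract}

\section{Introduction}
Direct data-driven control aims at computing feedback laws from measured trajectories, and most of its tools require state measurements. When only inputs and outputs are available, the usual remedy is to stack the last $L$ of them into a vector, which we call the \emph{window}, and to feed this vector back statically \cite{Persis20}. For linear systems, the approach is well understood. Alsalti, Lopez and M\"uller \cite{Alsalti25} showed how to extract from the window a non-minimal state whose data matrices have full row rank in the multi-input multi-output (MIMO) case. Noisy data and the stability of the non-minimal modes are studied in \cite{Li26,Lee25}. Moreover, the restriction to window feedback costs nothing, since an observable linear controller is a difference equation in its inputs and outputs.

The conclusions of \cite{Alsalti25} ask for suitable non-minimal states for \emph{nonlinear} systems. The designs in \cite{Dai23,Strasser26} assume uniform observability, meaning that the window determines the state of the plant for every input. This property is generic, in suitable classes of systems on compact manifolds, when there are more outputs than inputs \cite{Gauthier96,Ammar05}. However, it fails in simple situations. For instance, if an unknown input gain is regarded as a constant state, then a window with zero input says nothing about it. A dynamic controller can remember what it measured long ago, whereas the window discards it. Hence, a basic question precedes any design method. If a nonlinear plant can be controlled at all, can it be controlled by a continuous function of a window, and how long must the window be? Continuity is the relevant requirement, because the controllers in question are linear combinations of continuous basis functions \cite{Dai23}.

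We answer this question by making the window a state of the \emph{controller}. The controller writes its memory into arbitrarily small perturbations of the input and later reads it back. Several earlier ideas enter this construction. Signaling through the control input goes back to \cite{Witsenhausen68}, and additional actions serve as memory in \cite{Peshkin99}. In \cite{Siegelmann97}, networks that feed back their past outputs simulate recurrent networks with a slowdown. Here, we allow neither additional actions nor a slowdown. Our general position arguments follow the delay embedding theorems \cite{Takens81,Aeyels81,Sauer91}, which perturb the observed system or its sensor. We perturb only the controller, so that the results hold for every plant and not only for generic ones. In particular, our treatment of the case $p<m$ applies the dimension count of \cite{Gauthier96,Ammar05} to the controller. We also need to unite a local and a regional controller, a problem studied with hybrid feedback in \cite{Prieur11}.

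We work with $C^1$ plants having $n$ states, $m$ inputs, $p$ outputs and $r$ bounded disturbances, with compact sets of initial states and controllers that start at rest. The contributions are as follows. (i)~We show that continuous window feedback can replace every continuous dynamic controller that robustly keeps the loop bounded, for all plants, if and only if $\min\{p,r\}<m$ (Corollary~\ref{cor_main}). Thus, in contrast to the linear theory, disturbed single-input single-output systems are on the negative side. (ii)~For $r=0$, we show that a $C^1$ controller of any order that achieves convergence and local exponential stability can be replaced by a time-invariant polynomial window feedback whenever $mL\geq2n+1$, with an arbitrarily small change of the trajectories (Theorem~\ref{thm_main}). No shorter window suffices in general (Theorem~\ref{thm_short}). (iii)~We give an example with $m=3$ in which global stability, including arbitrary initial windows, is lost for every $L$. We are not aware of earlier results that compare the two classes of controllers for arbitrary nonlinear plants.

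Section~\ref{sec_prelim} fixes the setting, and Section~\ref{sec_limits} presents two limitations of window feedback. Sections~\ref{sec_state} and~\ref{sec_dist} contain the matching positive results, without and with disturbances. Section~\ref{sec_ex} gives the example and Section~\ref{sec_conc} concludes the note.

\section{Notation \& Preliminaries}\label{sec_prelim}
We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors and $u^i$ for the $i$-th entry of a vector $u$. The stacked vector of $v_s,\dots,v_t$ is $v_{[s,t]}$. Smooth means $C^\infty$. We consider plants
\begin{equation}\label{eqn_plant}
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and $f,h$ are globally defined and $C^1$. The disturbance $w_t\in\mathbb R^r$ satisfies $|w_t|\leq1$, and $r=0$ means that it is absent. The initial state lies in a compact set $X$. A \emph{dynamic controller} of order $d$ is
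\begin{equation}\label{eqn_ctrl}
\eta_{t+1}=g(\eta_t,y_t),\quad u_t=k(\eta_t),\quad \eta_0=0\in\mathbb R^d,
\end{equation}
with continuous $g,k$. We call $v_t=(u_t,y_t)$ a \emph{sample} and set $v_t=0$ for $t<0$. A \emph{window feedback} of length $L\geq1$ is
\begin{equation}\label{eqn_window}
u_t=\kappa(\xi_t),\qquad \xi_t=v_{[t-L,t-1]}\in\mathbb R^{(m+p)L},
\end{equation}
with continuous $\kappa$. It is a dynamic controller with state $\xi_t$.

\begin{definition}\label{def_stab}
Let $r=0$ and let $f,h,g,k$ vanish at the origin. The controller \eqref{eqn_ctrl} \emph{stabilizes the plant on $X$} if the origin of the closed loop is locally exponentially stable and its region of attraction contains $X\times\{0\}$.
\end{definition}

\begin{definition}\label{def_robust}
An \emph{$\varepsilon$-solution} of \eqref{eqn_plant}, \eqref{eqn_ctrl} is a trajectory of \eqref{eqn_plant} with $x_0\in X$ and any admissible disturbance, together with a sequence $\eta_t$ such that $\eta_0=0$ and
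\[
|u_t-k(\eta_t)|\leq\varepsilon,\qquad|\eta_{t+1}-g(\eta_t,y_t)|\leq\varepsilon .
\]
The controller is \emph{robust on $X$} if, for some $\varepsilon>0$, one bounded set contains the states $(x_t,\eta_t)$ of all $\varepsilon$-solutions at all times.
\end{definition}

We speak of an $\varepsilon$-solution \emph{up to time $t$} if the inequalities hold at all times before $t$. We will need the van Kampen--Flores theorem and a standard form of parametric transversality.

\begin{theorem}[{\cite[Th.~5.1.1]{Matousek03}}]\label{thm_vKF}
Let $P\subset\mathbb R^{2n+3}$ be the set of probability vectors with at most $n+1$ nonzero entries. Every continuous map $P\to\mathbb R^{2n}$ takes the same value at two vectors with disjoint supports.
\end{theorem}

\begin{lemma}\label{lem_generic}
Let $\mathcal E$ be a separable Banach space and let $E:\mathbb R^a\times\mathcal E\to\mathbb R^b$ be $C^1$, where $b>a$. Call a zero $(\omega,\theta)$ of $E$ \emph{regular} if $D_\theta E(\omega,\theta)$ is onto. The set of $\theta$ that occur in a regular zero is meagre.
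\end{lemma}
\begin{proof}
Given a regular zero, choose a $b$-dimensional subspace $F\subset\mathcal E$ and closed balls $U,V$ centered at $\omega,\theta$ such that $D_\theta E$ is bijective on $F$ throughout $U\times V$. The set $Z$ of $\theta'\in V$ for which $E(\cdot,\theta')$ has a zero in $U$ is closed. For each $\theta'$, the zeros of $E$ in $U\times(V\cap(\theta'+F))$ lie on a $C^1$ manifold of dimension $a<b$, whose projection to $\theta'+F$ has measure zero. Hence, $Z$ has empty interior. By separability, countably many sets $U\times V$ cover all regular zeros.
\end{proof}

\section{Limitations of window feedback}\label{sec_limits}
Once a measurement has left the window, it can affect the future only through the stored inputs or through the plant. We first show that $2n$ stored input values can be too few. The plant below reveals a vector, falls silent, and then asks for one entry of that vector.

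\begin{theorem}\label{thm_short}
Let $n,m,p,L\geq1$ with $mL\leq2n$. There exist a smooth plant with $r=0$ and a closed ball $X$ such that a smooth dynamic controller stabilizes the plant on $X$, but no window feedback of length $L$ does.
\end{theorem}
\begin{proof}
Let $N=2n+3$, $J=N+L$, and let $X$ be the closed unit ball centered at $3e_1$. The set $P\times\{1,\dots,N\}$ is a finite union of $n$-simplices. By mapping disjoint simplices in $X$ affinely onto them and using cut-off functions, we obtain a smooth map $(\pi,\iota):\mathbb R^n\to\mathbb R^N\times\mathbb R$ under which the image of $X$ contains this set. Let $c(\pi,\iota)$ be a polynomial, linear in $\pi$, with $c(\pi,i)=\pi^i$ for $i=1,\dots,N$. Let $\phi$ be smooth with $\phi(0)=0$ and $\phi(s)=1$ for $|s|\geq1/(2n+2)$.

Set $x^\star=-3e_1$. For $x\in X$ and $0\leq j\leq J$, define
\begin{align*}
f(x+3je_1,u)&=\begin{cases}x+3(j+1)e_1,&j<J,\\ \phi\big(u^1-c(\pi(x),\iota(x))\big)x^\star,&j=J,\end{cases}\\
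h(x+3je_1,u)&=\begin{cases}\pi^{j+1}(x)e_1,&j<N,\\ \iota(x)e_1,&j=J-1,\\0,&\text{otherwise.}\end{cases}
\end{align*}
Further, let $f(x^\star,u)=x^\star$, and let $f=0$, $h=0$ for $|x|\leq1$. These sets of states are compact and disjoint, so $f$ and $h$ extend smoothly. The controller that stores the last $J$ outputs and applies
\[
u_t=c\big(y^1_{[t-J,t-J+N-1]},\,y^1_{t-1}\big)e_1
\]
achieves $x_{J+1}=0$ for all $x_0\in X$. It stabilizes the plant on $X$, since the closed loop is deadbeat near the origin.

Now apply a window feedback. The inputs $u_{[N,J-1]}\in\mathbb R^{mL}$ depend only on $y_{[0,J-2]}$ and are therefore a continuous function of $\pi(x_0)$. By Theorem~\ref{thm_vKF}, they coincide for two vectors $\pi,\tilde\pi\in P$ with disjoint supports. Choose $i$ with $\pi^i\geq1/(n+1)$, so that $\tilde\pi^i=0$, and take initial states corresponding to $(\pi,i)$ and $(\tilde\pi,i)$. Both give the same window $\xi_J$, hence the same $u_J$. The number $u_J^1$ differs from $\pi^i$ or from $\tilde\pi^i$ by at least $1/(2n+2)$. The corresponding solution stays at $x^\star$ for $t>J$.
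\end{proof}

With enough disturbances, longer windows do not help. The reason is that the disturbance can erase whatever the controller writes into its inputs.

\begin{theorem}\label{thm_erase}
Let $\min\{p,r\}\geq m\geq1$. There exists a smooth plant of order $m+2$ for which a smooth dynamic controller is robust on $X=\{0\}$, whereas every window feedback, of any length, has an unbounded solution from $x_0=0$.
\end{theorem}
\begin{proof}
Additional disturbances can be ignored and additional outputs set to zero, so let $p=r=m$. For $\alpha\in\{0.1,0.8\}$, let $\phi_\alpha$ be smooth, odd and nondecreasing, equal to $0$ on $[0,\alpha]$ and to $1$ on $[\alpha+0.1,\infty)$. With $c=\phi_{0.8}(w^1)$, let $\Lambda(q,w)=(1-c^2)q+c^3$. The plant has state $(q,s,\zeta)\in\mathbb R\times\mathbb R^m\times\mathbb R$, output $y_t=w_t$, and dynamics
\begin{align*}
q_{t+1}&=\phi_{0.8}(\Lambda(q_t,w_t)),\qquad s_{t+1}=w_t,\\
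\zeta_{t+1}&=\zeta_t^2+8\,\phi_{0.8}(q_t)^2\,|u_t-\phi_{0.1}(q_t)s_t|^2 .
\end{align*}
The dynamic controller is
\[
\hat q_{t+1}=\phi_{0.1}(\Lambda(\hat q_t,y_t)),\quad\hat s_{t+1}=y_t,\quad u_t=\hat q_t\hat s_t .
\]

Consider an $\varepsilon$-solution with $\varepsilon=0.01$. Then $|q_t|\leq1$ and $|\hat q_t|\leq1+\varepsilon$. We show by induction that $q_t\neq0$ implies $|\hat q_t-\operatorname{sign}q_t|\leq\varepsilon$. By symmetry, let $q_{t+1}>0$, so that $\Lambda(q_t,w_t)>0.8$. If $q_t>0$, then $\hat q_t\geq q_t-\varepsilon$. If $q_t\leq0$, then $c^3>0.8$ and $1-c^2<0.2$. In both cases $\Lambda(\hat q_t,w_t)>0.2$, and hence $|\hat q_{t+1}-1|\leq\varepsilon$. It follows that $|u_t-\phi_{0.1}(q_t)s_t|\leq4\varepsilon$ whenever $|q_t|>0.8$. Thus $\zeta_{t+1}\leq\zeta_t^2+128\varepsilon^2$, which gives $0\leq\zeta_t\leq1/2$. The controller is robust.

Suppose that a window feedback of length $L$ keeps each solution from $x_0=0$ bounded. Then $\zeta_t<2$ for all $t$. Compare two solutions with $w_0=\pm e_1$ and with common disturbances $|w_t|\leq1/2$ for $t\geq1$. They satisfy $q_t=\pm1$ for $t\geq1$, so their inputs $u^\pm$ obey
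\begin{equation}\label{eqn_forced}
|u^\pm_{t+1}\mp w_t|<1/2,\qquad t\geq1 .
\end{equation}
Fix $w_{L+1}=e_1/2$. By \eqref{eqn_forced}, the continuous map
\[
(w_t)_{t=1}^L\mapsto\big(w_t-\tfrac12(u^+_{t+1}-u^-_{t+1})\big)_{t=1}^L
\]
sends the product of $L$ closed balls of radius $1/2$ into itself. By Brouwer's theorem, it has a fixed point. There, the two solutions have the same samples $v_{[2,L+1]}$, and so $u^+_{L+2}=u^-_{L+2}$. This contradicts \eqref{eqn_forced} for $t=L+1$.
\end{proof}

Both proofs remain valid if $\kappa$ depends on time and if the initial window is any fixed vector.

\section{A non-minimal state for the controller}\label{sec_state}
In this section, we show that the bound in Theorem~\ref{thm_short} is exact. Throughout, $r=0$, $mL\geq2n+1$, and a controller \eqref{eqn_ctrl} with $C^1$ maps $g,k$ stabilizes the plant on $X$. We denote its closed-loop trajectories by $(\bar x_t,\bar u_t)$. We modify this controller so that, along the solutions from $X$, its state is a function of the window. Near the origin, a linear law suffices.

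\begin{lemma}\label{lem_local}
There exist a matrix $K$ and constants $\delta_0>0$, $c\geq1$, $\mu\in(0,1)$ with the following property. For any $(x_s,\xi_s)$ of norm at most $\delta_0$, inputs satisfying $|u_i-K\xi_i|\leq2|\xi_i|^2$ for $s\leq i<t$ yield
\[
|(x_t,\xi_t)|\leq c\mu^{t-s}|(x_s,\xi_s)| .
\]
\end{lemma}
\begin{proof}
The linearized closed loop is Schur stable, so the linearized plant is stabilizable and detectable. It thus has an observer-based stabilizing controller $\eta_{t+1}=F\eta_t+Gy_t$, $u_t=H\eta_t$, of order $n$. We add decoupled stable states to reach order $mL$. The square matrix with block rows $H,HF,\dots,HF^{L-1}$ is invertible for generic $(F,H)$, as the block shift shows. Since stability is an open property, we may assume that it is invertible.

Then every vector $\xi$ is the window of exactly one length-$L$ trajectory of this controller, whose final state is $R\xi$ for some matrix $R$. Set $K=HR$. From any initial window $\xi_s$, the feedback $u_t=K\xi_t$ produces the same inputs as the controller started at $R\xi_s$. Hence, it makes the linearized dynamics of $(x,\xi)$ Schur stable. A quadratic Lyapunov function absorbs the higher-order terms.
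\end{proof}

We now combine $K$ with the given controller. Let $T\in\mathbb N$ and $\rho\in(0,1)$. Choose smooth functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ as follows. For $i=1,2$, let $\chi_i(v)=0$ if $|v|\leq i\rho$ and $\chi_i(v)=1$ if $|v|\geq(i+1)\rho$. Let $\chi_3(\tau)=1$ if $\tau\leq2^T$ and $\chi_3(\tau)=0$ if $\tau\geq2^{T+1}$. The \emph{auxiliary controller} stores the window and a state $\sigma=(\tau,a,\eta)\in\mathbb R^{2+d}$, with $\sigma_t=0$ for $t\leq0$ and
\begin{equation}\label{eqn_sigma}
\begin{aligned}
\tau_{t+1}&=2\tau_t+\chi_1(v_t),\\
a_{t+1}&=a_t+(1-a_t)\chi_2(v_t),\\
\eta_{t+1}&=a_{t+1}\,g(\eta_t,y_t).
\end{aligned}
\end{equation}
With $\lambda_t=a_t\chi_3(\tau_t)$ and $\beta(\xi)=|\xi|^2/(1+|\xi|^2)$, it applies
\begin{equation}\label{eqn_aux}
u_t=\lambda_tk(\eta_t)+(1-\lambda_t)K\xi_t+\beta(\xi_t)\theta(\sigma_t).
\end{equation}
Here, $a_t\in[0,1]$ switches the given controller on when a large sample occurs, and the timer $\tau_t$ switches it off again. The last term writes $\sigma_t$ into the input. The function $\theta$ belongs to the separable Banach space $\mathcal E$ of $C^1$ maps $\mathbb R^{2+d}\to\mathbb R^m$ that vanish at infinity together with their derivatives, equipped with the $C^1$ norm. The timer is unbounded, but it is only a device of the proof. From \eqref{eqn_sigma}, we have
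\begin{equation}\label{eqn_timer}
\tau_t<2^t,\quad a_t>0\Rightarrow\tau_t\geq1,\quad\sigma_t\neq0\Rightarrow\tau_t>0 .
\end{equation}

\begin{lemma}\label{lem_close}
For each $\varepsilon>0$, there exist $T$, $\rho$ and $T_1$ such that the following holds for all $\|\theta\|\leq\rho$ and $x_0\in X$. Under the auxiliary controller, $\lambda_t=0$ for $t>T_1$, $(x_t,\xi_t)\to0$ uniformly in $x_0$, and $\sum_{t\geq0}|(x_t,u_t)-(\bar x_t,\bar u_t)|\leq\varepsilon$.
\end{lemma}
\begin{proof}
Append the window to the closed loop \eqref{eqn_plant}, \eqref{eqn_ctrl} as a passive state. The origin remains locally exponentially stable. Let $\delta>0$ be small. Some sublevel set of a quadratic Lyapunov function lies in the $\delta$-ball and is mapped into its own interior. By compactness, all solutions from $X$ reach this interior by a common time $T$. Hence, there is $\varepsilon_1>0$ such that every $\varepsilon_1$-solution up to a time $t\geq T$ satisfies
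\begin{equation}\label{eqn_small}
|(x_t,\xi_t,\eta_t)|\leq\delta .
\end{equation}
Fix this $T$. Below, $O(\rho)$ is uniform in $x_0$, $\theta$ and $t$ but may depend on $T$, while $C$ denotes constants that are also independent of $\delta$, $T$ and $\rho$.

For a solution under the auxiliary controller, let
\[
t_1=\inf\{t:a_t>0\},\qquad t_2=\inf\{t:\tau_t>2^T\},
\]
which may be infinite. By \eqref{eqn_timer}, $T<t_2\leq t_1+T+1$. Moreover, $\lambda_t=a_t$ for $t<t_2$, and $\lambda_t=0$ unless $t_1\leq t\leq t_2$.

We claim that the solution is an $O(\rho)$-solution of \eqref{eqn_plant}, \eqref{eqn_ctrl} up to time $t_2$. Let $t<t_2$. If $a_t=1$, the only error is the last term of \eqref{eqn_aux}. If $a_t<1$, all earlier samples have norm below $3\rho$, so $\xi_t=O(\rho)$. Also, $\eta_t$ arises from zero in at most $T+1$ steps driven by these samples, so $\eta_t=O(\rho)$. Thus $u_t-k(\eta_t)=O(\rho)$. Finally, either $a_{t+1}=1$, or $|y_t|<3\rho$ and $g(\eta_t,y_t)=O(\rho)$. This proves the claim. For small $\rho$, \eqref{eqn_small} therefore holds for $T\leq t\leq t_2$.

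If $\lambda_t$ vanishes identically, Lemma~\ref{lem_local} applies from time $T$ on. Otherwise $t_1\leq t_2<\infty$. Let $t_0=\max\{T,t_1\}$ and split the time after $T$ into three parts.
\begin{itemize}
\item On $[T,t_0]$, Lemma~\ref{lem_local} applies. If $t_1>T$, it gives $2\rho<|\xi_{t_1}|\leq c\mu^{t_1-T}\delta$. Hence, $t_2$ has a bound $T_1$ that is independent of $x_0$ and $\theta$.
\item The interval $[t_0,t_2]$ has length at most $T+1$. On it, the solution stays within $O(\rho)$ of the exact, exponentially decaying solution of \eqref{eqn_plant}, \eqref{eqn_ctrl} that starts from its state at time $t_0$.
\item By \eqref{eqn_small}, $|(x_{t_2+1},\xi_{t_2+1})|\leq C\delta\leq\delta_0$. Lemma~\ref{lem_local} applies from this time on.
\end{itemize}
In either case, the convergence is uniform and $\sum_{t\geq T}|(x_t,u_t)|\leq C\delta+O(\rho)$. The corresponding sum for $(\bar x_t,\bar u_t)$ is at most $C\delta$, and on $[0,T]$ the two solutions differ by $O(\rho)$. It remains to choose first $\delta$ and then $\rho$ small enough.
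\end{proof}

The next lemma is the central step. It states that the window is a non-minimal state of the auxiliary controller, although it need not determine $x_t$.

\begin{lemma}\label{lem_state}
For a dense set of $\theta\in\mathcal E$, any two solutions under the auxiliary controller and any $t,t'\geq0$ satisfy
\[
\xi_t=\xi'_{t'}\ \Longrightarrow\ \sigma_t=\sigma'_{t'} .
\]
In particular, $\sigma_t\neq0$ implies $\xi_t\neq0$.
\end{lemma}
\begin{proof}
For each pair $t,t'$, consider the $C^1$ map
\[
E(x_0,x_0',\theta)=\big(u_{t-j}-u'_{t'-j}\big)_{j=1}^L\in\mathbb R^{mL}.
\]
Since $mL>2n$, Lemma~\ref{lem_generic} and Baire's theorem give a dense set of $\theta$ for which none of these countably many maps has a regular zero. Fix such a $\theta$, and suppose that $\xi_t=\xi'_{t'}$ and $\sigma_t\neq\sigma'_{t'}$. Then $E=0$.

During the last $L$ steps, \eqref{eqn_sigma} is driven by the same samples in both solutions. Therefore, $\sigma_{t-j}\neq\sigma'_{t'-j}$ for $j=1,\dots,L$. Of these two states, let $\sigma^{(j)}$ be one with the larger timer value, and let $\xi^{(j)}$ be the accompanying window. By \eqref{eqn_timer}, that timer value is positive. Since timers at least double at each step, the first solution does not visit $\sigma^{(j)}$ before time $t-j$, nor the second before time $t'-j$. Exactly one of them visits it at the respective time.

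Given $\nu\in\mathbb R^m$, choose $\dot\theta\in\mathcal E$ equal to $\nu$ at $\sigma^{(j)}$ and zero at the finitely many other states visited up to times $t$ and $t'$. The derivative of each solution in the direction $\dot\theta$ obeys a linear recursion with zero initial value and forcing $\beta(\xi_s)\dot\theta(\sigma_s)$ in the input. Thus, the $i$-th block of $D_\theta E\,\dot\theta$ is zero for $i>j$ and equals $\pm\beta(\xi^{(j)})\nu$ for $i=j$. If all $\xi^{(j)}$ are nonzero, this triangular structure makes $D_\theta E$ onto, which is a contradiction.

It remains to show that $\sigma_t\neq0$ implies $\xi_t\neq0$. If this fails along some solution, let $t$ be the first time at which it fails, and take the zero solution as the second solution above. Then $\sigma^{(j)}=\sigma_{t-j}\neq0$, and $\xi^{(j)}\neq0$ by minimality of $t$. The same contradiction follows.
\end{proof}

We can now remove the state $\sigma$ from the controller.

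\begin{theorem}\label{thm_main}
Let $r=0$ and suppose that a $C^1$ dynamic controller of any order stabilizes \eqref{eqn_plant} on a compact set $X$. Let $mL\geq2n+1$ and $\varepsilon>0$. Then there is a polynomial window feedback of length $L$ that stabilizes the plant on $X$ and satisfies, for all $x_0\in X$,
\begin{equation}\label{eqn_close}
\sum_{t\geq0}|(x_t,u_t)-(\bar x_t,\bar u_t)|\leq\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem_close} with $\varepsilon/3$, and choose $\|\theta\|\leq\rho$ as in Lemma~\ref{lem_state}. We first consider the solutions under this auxiliary controller. The set of $(x_0,t)$ with $x_0\in X$, $0\leq t\leq T_1$ and $\tau_t\geq1$ is compact. It contains every pair with $\lambda_t\neq0$, and $\xi_t\neq0$ on it. Hence, there is a closed ball $B$ of radius $\rho_1>0$ about the origin such that
\begin{equation}\label{eqn_quad}
\xi_t\in B\ \Longrightarrow\ |u_t-K\xi_t|\leq|\xi_t|^2 .
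\end{equation}
Take $0<\delta_1\leq\min\{\delta_0,\rho_1/c\}$ and a time $T_2$ with $|(x_{T_2},\xi_{T_2})|\leq\delta_1/2$ for all $x_0\in X$.

Let $S$ be the image of $X\times\{0,\dots,T_2\}$ under $(x_0,t)\mapsto\xi_t$. By Lemma~\ref{lem_state}, $Q(\xi_t)=u_t-K\xi_t$ defines a function on $S$. It is continuous, because a continuous surjection between compact metric spaces is a quotient map. Using Tietze's theorem, extend $Q$ from $S\cap B$ to $B$, and project the value at $\xi$ onto the ball of radius $|\xi|^2$. By \eqref{eqn_quad}, this does not change $Q$ on $S\cap B$. Then extend $Q$ from $S\cup B$ to the whole space. The continuous feedback $K\xi+Q(\xi)$ reproduces the auxiliary solutions up to time $T_2$, and $|Q(\xi)|\leq|\xi|^2$ on $B$.

For small $\gamma>0$, let $Q_\gamma$ be a polynomial within $\gamma^3$ of $Q(\xi)/(|\xi|^2+\gamma)$ on $|\xi|\leq1/\gamma$, and set
\[
\kappa_\gamma(\xi)=K\xi+|\xi|^2Q_\gamma(\xi).
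\]
Then $|\kappa_\gamma(\xi)-K\xi|\leq2|\xi|^2$ on $B$. By Lemma~\ref{lem_local} and $c\delta_1\leq\rho_1$, every solution under $\kappa_\gamma$ that starts in the $\delta_1$-ball keeps its window in $B$ and decays exponentially. As $\gamma\to0$, $\kappa_\gamma$ converges to $K\xi+Q(\xi)$ uniformly on compact sets. Thus, for small $\gamma$, all solutions from $X$ are in the $\delta_1$-ball at time $T_2$, and their summed distance to the auxiliary solutions before $T_2$ is at most $\varepsilon/3$. The terms of \eqref{eqn_close} with $t\geq T_2$ sum to at most $\varepsilon/3$, provided that $\delta_1$ was taken small and $T_2$ large.
\end{proof}

\begin{remark}
\textbf{\textup{(I.)}} By Theorems~\ref{thm_short} and~\ref{thm_main}, the shortest window that serves all plants is $\lceil(2n+1)/m\rceil$. In the linear construction of \cite{Alsalti25}, the length is the lag $\ell$, which satisfies $p\ell\geq n$. Here, it is the number of inputs that matters.
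\textbf{\textup{(II.)}} The feedback consists of a linear part and higher-order basis functions, which is the structure used in \cite{Dai23}.
\textbf{\textup{(III.)}} By \eqref{eqn_close}, constraints satisfied with a margin are preserved. The infinite-horizon cost changes arbitrarily little for any locally Lipschitz stage cost that vanishes at the origin.
\end{remark}

\section{Handling disturbances}\label{sec_dist}
With disturbances, the solutions no longer form an $n$-parameter family. Each step adds up to $\min\{p,r\}$ parameters to what the controller observes, and it provides $m$ input values to write on. We now show that the controller keeps up whenever $\min\{p,r\}<m$. Choose an integer $N\geq1$ such that
\begin{equation}\label{eqn_N}
(m-r)N>n+2d\quad\text{or}\quad(m-p)N>2d .
\end{equation}
For $C^1$ maps $g,k$, consider the \emph{marked controller}
\begin{equation}\label{eqn_marked}
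\eta_{t+1}=g(\eta_t,y_t),\qquad u_t=k(\eta_t)+\theta_t(\eta_t),
\end{equation}
where the maps $\theta_t:\mathbb R^d\to\mathbb R^m$ are affine and $2N$-periodic in $t$. A \emph{segment of phase $j\in\{0,\dots,2N-1\}$} is a solution of \eqref{eqn_plant}, \eqref{eqn_marked} over the times $j,\dots,j+N-1$, from any $(x_j,\eta_j)$. We call $v_{[j,j+N-1]}$ its \emph{record} and $\eta_{j+N}$ its \emph{final state}.

\begin{lemma}\label{lem_segment}
Let \eqref{eqn_N} hold. For a dense set of $\theta=(\theta_0,\dots,\theta_{2N-1})$, we have $k(0)+\theta_0(0)\neq0$, no record is zero, and the record of a segment determines its phase and its final state.
\end{lemma}
\begin{proof}
Consider phases $j,j'$, labeled so that $j-j'\equiv\Delta\pmod{2N}$ with $0\leq\Delta\leq N$. Run a segment of phase $j$ and feed its outputs to a second copy of \eqref{eqn_marked}, started at time $j'$ from a state $\eta'$. Let $E\in\mathbb R^{mN}$ be the difference of the two input sequences. Under the first condition in \eqref{eqn_N}, we regard $E$ as a function of $\theta$ and $\omega=(x_j,w_{[j,j+N-1]},\eta_j,\eta')$. Under the second, we omit the plant and take $\omega=(y_{[j,j+N-1]},\eta_j,\eta')$. In both cases, $\dim\omega<mN$.

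Two segments with the same record give a zero of $E$. We show that it is regular if their phases or final states differ. Fix a step $i\in\{0,\dots,N-1\}$ and $\nu\in\mathbb R^m$. If $\Delta>0$, vary $\theta_{j+i}$ by the constant $\nu$. The second copy does not use this map at any step $i'\leq i$, because $0<\Delta+i-i'<2N$. If $\Delta=0$ and the final states differ, then the two controller states differ at every step, as they are driven by the same outputs. In this case, vary $\theta_{j+i}$ by an affine map that equals $\nu$ at the first state and $0$ at the second. Either way, the derivative of $E$ is zero at the steps before $i$ and equals $\nu$ at step $i$. Hence, $D_\theta E$ is onto.

By Lemma~\ref{lem_generic}, such zeros occur only for a meagre set of $\theta$. The same argument without the second copy excludes zero records. Finally, $k(0)+\theta_0(0)=0$ defines a nowhere dense set.
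\end{proof}

Decoding the controller state at every step could let errors in the stored inputs accumulate over an infinite horizon. We avoid this by doubling the window and decoding only once every $N$ steps.

\begin{theorem}\label{thm_dist}
Let a dynamic controller \eqref{eqn_ctrl} of order $d$ be robust on a compact set $X$, and let \eqref{eqn_N} hold. For each $\varepsilon>0$, there is a polynomial window feedback of length $2N$ that is robust on $X$ and has the following property. Each of its closed-loop trajectories from $X$, under any admissible disturbance, is an $\varepsilon$-solution of \eqref{eqn_plant}, \eqref{eqn_ctrl} for a suitable sequence $\eta_t$.
\end{theorem}
\begin{proof}
After decreasing $\varepsilon$, the states $(x_t,\eta_t)$ of all $\varepsilon$-solutions lie in a compact set $\mathcal C$. By approximating $g,k$ within $\varepsilon/2$ and halving $\varepsilon$, we may assume that they are $C^1$. Choose $\theta$ as in Lemma~\ref{lem_segment}, with $|\theta_t(\eta)|\leq\varepsilon/2$ on $\mathcal C$.

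\emph{Construction.} Let $S_j$ be the set of records of segments of phase $j$ that start in $\mathcal C$. These sets are compact, pairwise disjoint and do not contain zero. On their union, the final state is a function $\psi$ of the record. It is continuous by the quotient map argument used for Theorem~\ref{thm_main}, and we extend it continuously to all strings of $N$ samples. We measure strings by the largest norm of a sample. Choose $\gamma_0>0$ such that $3\gamma_0$ is less than $|k(0)+\theta_0(0)|$ and less than all distances between the sets $\{0\},S_0,\dots,S_{2N-1}$. Define the following sets of windows of length $2N$.
\begin{itemize}
\item For $0\leq i<N$, a window is in $\mathcal A_i$ if its oldest $2N-i$ samples have norm at most $\gamma_0$ and, when $i>0$, the next one has norm at least $2\gamma_0$.
\item For $0\leq j<2N$, a window is in $\mathcal B_j$ if one of its oldest $N+1$ samples has norm at least $2\gamma_0$ and its newest $N$ samples are within $\gamma_0$ of $S_j$.
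\end{itemize}
These sets are closed and pairwise disjoint. On $\mathcal A_i$, start from $\eta=0$, update $\eta$ by $g$ with the newest $i$ outputs, and set $\kappa_0=k(\eta)+\theta_i(\eta)$. On $\mathcal B_j$, let $i=j\bmod N$. Start from the value of $\psi$ at the $N$ samples that precede the newest $i$, update it by $g$ with the newest $i$ outputs, and set $\kappa_0=k(\eta)+\theta_{j+N}(\eta)$. Extend $\kappa_0$ continuously to all windows.

\emph{Analysis.} Consider a trajectory of \eqref{eqn_plant} from $X$ with
\begin{equation}\label{eqn_gamma}
|u_t-\kappa_0(\xi_t)|\leq\gamma .
\end{equation}
Define $\eta_0=0$, \emph{reset} $\eta_t=\psi(v_{[t-N,t-1]})$ at $t=N,2N,\dots$, and let $\eta_t=g(\eta_{t-1},y_{t-1})$ at all other times. For small $\gamma$, we show by induction that
\begin{equation}\label{eqn_induction}
(x_t,\eta_t)\in\mathcal C,\qquad\kappa_0(\xi_t)=k(\eta_t)+\theta_t(\eta_t).
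\end{equation}
This holds for $t=0$. Suppose that it holds at all times before $t$.

Consider a block of times $bN,\dots,(b+1)N-1$ with $(b+1)N\leq t$. On it, the trajectory differs from a segment starting in $\mathcal C$ only through input errors of size at most $\gamma$. By uniform continuity on compact sets, the reset after this block differs from the update by $g$ by at most some $\alpha(\gamma)$. Here, $\alpha(\gamma)\to0$ as $\gamma\to0$, and $\alpha$ does not depend on $b$, $t$ or the trajectory. For small $\gamma$, we thus have an $\varepsilon$-solution up to time $t$, so $(x_t,\eta_t)\in\mathcal C$.

Next, each string $v_{[s,s+N-1]}$ with $0\leq s\leq t-N$ differs from a record only through these input errors and at most one reset. For small $\gamma$, it is therefore within $\gamma_0$ of $S_{s\bmod2N}$ and contains a sample of norm at least $2\gamma_0$. Also, $|u_0|\geq2\gamma_0$. It follows that $\xi_t\in\mathcal A_t$ if $t<N$, and $\xi_t\in\mathcal B_{(t-N)\bmod2N}$ otherwise. The definition of $\kappa_0$ now gives \eqref{eqn_induction}. None of the conditions on $\gamma$ depends on $t$. Hence, every trajectory satisfying \eqref{eqn_gamma} up to some time is an $\varepsilon$-solution up to that time, and its windows lie in a fixed compact set.

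Finally, let $\kappa$ be a polynomial within $\gamma/2$ of $\kappa_0$ on this set. By induction, its closed-loop trajectories satisfy \eqref{eqn_gamma}. In an $\varepsilon'$-solution of the feedback $\kappa$, the stored window differs from the true one by at most $4N\varepsilon'$. For small $\varepsilon'$, \eqref{eqn_gamma} still holds by uniform continuity, so $\kappa$ is robust on $X$.
\end{proof}

Thus, the window feedback inherits every constraint and every ultimate bound that holds for the $\varepsilon$-solutions of the dynamic controller. Unlike Theorem~\ref{thm_main}, this result does not assert asymptotic stability, since the marks never stop. Combining Theorems~\ref{thm_erase} and~\ref{thm_dist} gives the exact threshold.

\begin{corollary}\label{cor_main}
Fix $m,p\geq1$ and $r\geq0$. The following are equivalent.
\begin{itemize}
\item[(i)] For every plant \eqref{eqn_plant}, of any order, and every compact set $X$, if some dynamic controller is robust on $X$, then so is some window feedback.
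\item[(ii)] Statement (i) holds with polynomial window feedback.
\item[(iii)] $\min\{p,r\}<m$.
\end{itemize}
\end{corollary}

\begin{remark}
Suppose that $f,h$ are jointly $C^1$ in their arguments and in finitely many unknown parameters, and that data confine these parameters to a compact set. Theorem~\ref{thm_dist} applies after appending the parameters as constant states. Hence, if $\min\{p,r\}<m$, one dynamic controller is uniformly robust for all plants consistent with the data if and only if one polynomial window feedback is. Controllers with memory matter in this setting, since even compact families of linear systems can require feedback that is both nonlinear and dynamic \cite{Shakouri26}.
\end{remark}

\section{Example}\label{sec_ex}
The following example illustrates Theorem~\ref{thm_main} and shows that it has no global counterpart for arbitrary initial windows, even when the state is measured. The argument uses degree theory, in the tradition of \cite{Krasnoselskii84,Coron90}.

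Let $x=(s,q)\in\mathbb R\times\mathbb R^3$, $u\in\mathbb R^3$ and $y=x$. Define $k(\eta,q)=\eta q+3(1-\eta^2)e_2$ and the closed set
\[
M=\{(u,s,q):u=k(\eta,q),\ s=\eta^3-\eta+6,\ \eta\in\mathbb R\}.
\]
Let $\varphi:\mathbb R^7\to[0,1/2]$ be smooth and positive exactly at the points at distance less than $\varepsilon$ from $M$. Consider the plant
\begin{equation}\label{eqn_example}
x_{t+1}=(1-\varphi(u_t,x_t))\,x_t
\end{equation}
and the smooth controller defined by
\[
\eta_{t+1}^3+\eta_{t+1}=2\eta_t+s_t-6,\quad\hat q_{t+1}=q_t,\quad u_t=k(\eta_t,\hat q_t).
\]
From any initial condition, $x_t$ shrinks along a ray, so it converges and $s_t$ is monotone. The update of $\eta$ is increasing in $\eta$ and in $s$. Therefore, the bounded sequence $\eta_t$ is eventually monotone, and $(u_t,x_t)$ converges to a point of $M$. Since $\varphi>0$ there, $x_t\to0$. It follows that $\eta_t\to-2$ and $u_t\to u^\star=-9e_2$. The eigenvalues of the linearized closed loop are $1-\varphi(u^\star,0)$, $2/13$ and $0$. Thus, this equilibrium is globally asymptotically and locally exponentially stable.

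After shifting the equilibrium to the origin, Theorem~\ref{thm_main} shows that a polynomial window feedback with $L=3$ stabilizes \eqref{eqn_example} on any given compact set. In contrast, we have the following.

\begin{proposition}
For sufficiently small $\varepsilon$, no window feedback of any length makes the equilibrium $x=0$, $u=u^\star$ of \eqref{eqn_example} globally asymptotically stable in the state $(x,\xi)$.
\end{proposition}
\begin{proof}
Suppose that $\kappa$ does, and set $\Phi(u,x)=u-\kappa(u,x,\dots,u,x)$. A zero of $\Phi$ with $x=0$ or $\varphi(u,x)=0$ is a closed-loop equilibrium. Hence, $\Phi(\cdot,0)$ vanishes only at $u^\star$, and all zeros of $\Phi$ are within $\varepsilon$ of $M$. Below, we need $\Phi\neq0$ on finitely many fixed closed sets that are bounded in $x$ and disjoint from $M$. Since $M$ is compact over compact sets of $x$, this holds for a small $\varepsilon$ that does not depend on $\kappa$.

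On the invariant subspace where $x$ and the stored outputs vanish, the closed loop is the map $(u_1,\dots,u_L)\mapsto(u_2,\dots,u_L,\kappa)$. An asymptotically stable fixed point of a continuous map of Euclidean space has fixed point index one \cite{Krasnoselskii84}. Using $u_L$ and the differences $u_i-u_{i+1}$ as coordinates shows that $\Phi(\cdot,0)$ has degree $d_0=\pm1$. By homotopy, $\Phi(\cdot,x)$ has degree $d_0$ on large balls for every $x$.

Fix $q=e_1$, so that $u^1=\eta$ on $M$. The planes $u^1=-0.8$ and $u^1=0.8$ meet $M$ only at $s=6.288$ and $s=5.712$, respectively. The only point of $M$ over $s=0$ has $u^1=-2$, and the only one over $s=12$ has $u^1=2$. Moving $s$ from $0$ to $6$, and from $12$ to $6$, shows that $\Phi(\cdot,6,e_1)$ has degree $d_0$ on each of the half-spaces $u^1<-0.8$ and $u^1>0.8$. Over $s=6$, the set $M$ consists of the points with $u=q$, $u=-q$ or $u=3e_2$. By excision, $\Phi(\cdot,6,e_1)$ has degree $d_0$ on the unit spheres about $e_1$ and $-e_1$.

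On $s=6$, use the coordinates $a=u-q$ and $b=u+q$, in which $M$ is given by $a=0$, $b=0$ or $a+b=6e_2$. The first sphere is $\{|a|=1,\ b=a+2e_1\}$. Moving $b$ linearly to $e_1$ avoids $M$, since $b^1\geq1$ and $|a+b|\leq4$ throughout. Likewise, the second sphere deforms to $\{|b|=1,\ a=-e_1\}$. Thus, on $|a|=|b|=1$, the map $\Phi/|\Phi|:S^2\times S^2\to S^2$ has degree $d_0$ in each factor. It pulls the generator $\omega$ of $H^2(S^2;\mathbb Z)$ back to $d_0(\omega_1+\omega_2)$, where $\omega_1,\omega_2$ are the generators of the two factors. The square of this class is $2\omega_1\omega_2\neq0$, which contradicts $\omega^2=0$.
\end{proof}

\section{Discussion and Conclusions}\label{sec_conc}
We studied whether the windows used in data-driven output feedback remain adequate for nonlinear plants that are not uniformly observable. For $C^1$ plants, compact sets of initial states and controllers starting at rest, continuous window feedback matches robust dynamic feedback for all plants exactly when $\min\{p,r\}<m$. Without disturbances, $\lceil(2n+1)/m\rceil$ samples are sufficient, and in the worst case necessary, to replace a $C^1$ controller that stabilizes the plant in the sense of Definition~\ref{def_stab}. In both cases, polynomial basis functions suffice. This answers the first part of the question in \cite{Alsalti25} at the level of existence: the window is a suitable non-minimal state, provided that it is viewed as a state of the controller.

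Several questions remain open. Our constructions use the model and a given controller, and we did not treat the rank conditions on the data that \cite{Alsalti25} also asks for. The proofs give no bounds on the polynomial degree or on the tolerated round-off error, and both may deteriorate as $\varepsilon\to0$. We also do not know the shortest window in the presence of disturbances. Quantitative versions of Lemmas~\ref{lem_state} and~\ref{lem_segment} would be a first step towards computing these controllers from data.

\end{document}
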